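# The Price of Disagreement in Multiagent Systems with Time-Varying Communication Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team with finite action sets must maximize a common objective while its members hold different beliefs about the environment. Each belief lies within $\epsilon$ of a reference belief that moves by at most $\nu$ per step. Agents learn about each other only through a network with intercommunication interval $T$. Beliefs and networks are fixed in advance, and $\epsilon,\nu,T$ are known. We determine the smallest worst-case average loss that any distributed algorithm can achieve. With finitely many states, unless one action profile is always optimal, this loss is
$$\min\{\epsilon^{k/(k+1)},\ \epsilon(1+\nu T/\epsilon)^{1/k}\}$$
up to factors that depend only on the objective. Here $k\in\{1,2,\dots,\infty\}$ is a combinatorial index of the objective, and every value occurs with two agents. The result follows from upper and lower bounds that hold for all Lipschitz objectives. For all such objectives, agents with a shared random seed also attain an expected Nash gap of $O(\epsilon)$ without any messages.

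## I. Introduction

Agents that share an objective but estimate the environment differently face a dilemma. If each acts on its own estimate, they may carry out parts of incompatible plans. If they wait until they agree, they act on old information. Arefizadeh and Eksin [1], extending [2], address this dilemma with distributed fictitious play over a time-varying network. They show that empirical frequencies approach the set of Nash equilibria (NE) when beliefs converge to a common limit. Results on near-potential games [3], [4] give approximate guarantees when disagreement persists. These works analyze particular learning rules. They leave open what disagreement and delay must cost under the best possible algorithm.

Here we answer that question. Suppose beliefs have accuracy $\epsilon$, the environment drifts at speed $\nu$, and the intercommunication interval is $T$. Acting on the latest belief known to everyone loses $O(\epsilon+\nu T)$ per step. Ignoring the network and rounding beliefs to a common random grid loses $O(\sqrt\epsilon)$. We show that with finitely many states, and no profile that is always optimal, the minimax loss has order
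$$\min\big\{\epsilon^{k/(k+1)},\ \epsilon(1+\nu T/\epsilon)^{1/k}\big\}\tag{1}$$
(Theorem 2). The index $k$ counts how many successive refinements of a tie between optimal profiles the team can accommodate by changing one action at a time. When $k=1$, the better of the two simple schemes is optimal. When $k=\infty$, delay does not affect the order of the loss. Every index in between occurs (Proposition 3).

The formula comes from a reduction, valid for every Lipschitz objective, of the distributed problem to a deterministic two-player game (Theorem 1). The reduction has two further consequences. First, the hierarchy disappears if the goal is equilibrium rather than optimality. Agents that share a seed and know the accuracy of their beliefs need no network for it (Theorem 3). Second, for affine objectives the index determines, up to a logarithmic factor, the regret of learning from Gaussian signals with any fixed number of prescheduled communication rounds (Theorem 4).

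The closest earlier work concerns multi-player bandits without communication. Bubeck and Budzinski [5] introduced random decision boundaries there, and observed that a single random threshold gives regret $\tilde O(H^{3/4})$ over $H$ steps under full information. They and Sellke [5], [6] obtained $\tilde O(\sqrt H)$ for the objective of occupying the best arms without collisions. Our algorithm borrows a central idea of [6]: pad a random hierarchical partition in layers, so that nearby estimates lead to adjacent nodes of a tree. Lower bounds through chains of nearby instances appear in [5] and, at multiple scales, in Liu and Sellke [7]. These papers treat one family of objectives, which has $k=\infty$, and they also handle bandit feedback, which we do not. The general reduction, the index and the rate (1) are, to our knowledge, new. Chang and Lu [8] allow general objectives but let agents observe each other's actions. Moeller and Krishnamachari [9] compare fresh local and stale global information for quadratic teams. Our classification is in the spirit of the one for partial monitoring [10]. We also use randomly shifted grids [11] and schedules like those for batched bandits [12].

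The results concern information rather than computation. The algorithm works with the full set of action profiles, and the constants depend on its size.

## II. Networked Multiagent Systems with Disagreement

Agents $\mathcal N=\{1,\dots,n\}$, $n\ge2$, have finite action sets $A_i$. Let $A=\prod_iA_i$ and $M=|A|$. A belief is a point $\mu$ of a compact convex set $X\subset\mathbb R^d$, and $u(a;\mu)$ is the expected objective of profile $a$ under that belief. Norms are Euclidean.

**Assumption 1.** Each $u(a;\cdot)$ is Lipschitz. After rescaling, $X$ has diameter at most $1$, $u$ takes values in $[0,1]$, and the Lipschitz constant is at most $1/2$.

We call the objective *affine* if $X$ is a polytope and each $u(a;\cdot)$ is affine. This is always the case when the state space $\Theta$ is finite and $X=\Delta(\Theta)$.

We measure performance by the optimality gap or the Nash gap,
$$\ell^{\rm opt}(a,\mu)=\max_{b\in A}u(b;\mu)-u(a;\mu),$$
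$$\ell^{\rm NE}(a,\mu)=\max_{i,\ b_i\in A_i}u(b_i,a_{-i};\mu)-u(a;\mu).$$
Both take values in $[0,1]$ and are $1$-Lipschitz in $\mu$. The symbol $\ell$ stands for either one.

### A. Communication

At each time $t=1,2,\dots$, agent $i$ receives a belief $\mu_i(t)\in X$ and selects $a_i(t)$. It then exchanges messages with its neighbors in an undirected graph $\mathcal G(t)$. We use the network conditions of [1], [13].

**Assumption 2.** The edges that occur infinitely often form a connected graph, and each of them occurs in every $T$ consecutive steps.

**Remark 1.** If agents forward what they receive, a message reaches at least one new agent every $T$ steps. It therefore reaches everyone within $nT$ steps.

### B. Beliefs and Performance

**Assumption 3.** There are $\epsilon\in(0,1]$, $\nu\ge0$ and reference beliefs $\mu(t)\in X$ such that, for all $i$ and $t$,
$$\|\mu_i(t)-\mu(t)\|\le\epsilon,\qquad\|\mu(t+1)-\mu(t)\|\le\nu .$$

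A *scenario* consists of networks, beliefs and reference beliefs that satisfy Assumptions 2 and 3. It is fixed independently of the agents' random choices.

An *algorithm* makes each agent's actions and messages measurable functions of its own beliefs so far, the messages it has received, and random bits. It may depend on $u,\epsilon,\nu,T$, and message size is unrestricted. Agents do not otherwise observe actions or payoffs. The minimax loss is
$$L(\epsilon,\nu,T)=\inf_{\text{algorithms}}\ \sup_{\text{scenarios}}\ \limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E\,\ell(a(t),\mu(t)).$$
Our lower bounds on $L$ allow shared random bits. Our upper bounds on $L$ need only private ones.

### C. The Zooming Game

Two profiles are *adjacent* if they differ in the action of exactly one agent. Connected sets and components of profiles refer to this adjacency.

A *window* is a pair $W=(x,r)$ with center $x\in X$ and radius $r\ge\epsilon$. A window $(x',r')$ *refines* $(x,r)$ if $\|x'-x\|\le r-r'$. Refinement is transitive. Given a tolerance $q\ge3$, define
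$$S(W)=\{a\in A:\ \ell(a,x)\le qr\}.$$
Since $\ell$ is $1$-Lipschitz, $S(W')\subseteq S(W)$ whenever $W'$ refines $W$.

In the game $Z(q,\epsilon,\delta)$, Nature shows windows $W_1,W_2,\dots$ one at a time. The first has radius at most $\delta$, and each later one refines its predecessor. The team must answer $W_j$ with a nonempty connected set
$$C_j\subseteq S(W_j)\cap C_{j-1},\qquad C_0=A .$$
The team *wins* if it has a strategy that always supplies an answer. This holds vacuously when $\delta<\epsilon$. Define
$$Q(\epsilon,\delta)=\inf\{q\ge3:\ \text{the team wins }Z(q,\epsilon,\delta)\}.$$
A winning strategy remains winning when $q$ increases. The answer $A$ is always legal when $q\ge1/\epsilon$, so $Q$ is finite.

### D. Multiscale Rounding Algorithm

The following rule turns a winning strategy into one distributed decision. Its common inputs are a radius $\delta\ge\epsilon$, an *anchor* $\bar\mu\in X$, a winning strategy for $Z(q,\epsilon,8\delta)$, and a shift $U$ uniform on $[0,1)^d$. All finite sets carry fixed orderings.

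**Algorithm 1 (Multiscale rounding).**

*Initialize (identically at all agents)*

(i) Fix a finite net of $X$ and a measurable rounding $x\mapsto[x]$ onto it with $\|[x]-x\|\le\epsilon$. Let $Y$ be the set of net points within $4\delta$ of $[\bar\mu]$. Put $r_j=8\delta\,4^{-j}$. Let $m$ be the largest $j\ge0$ with $r_j\ge9M\epsilon$, or $0$ if there is none.

(ii) For $1\le j\le m$, tile $\mathbb R^d$ by half-open cubes of side $s_j=r_j/(2\sqrt d)$ with corners in $s_j(U+\mathbb Z^d)$. For $y\in Y$, let $x_j(y)$ be the first point of $Y$ in the level-$j$ cube containing $y$. Put $x_0(y)=[\bar\mu]$ and $W_j(y)=(x_j(y),r_j)$.

(iii) Let $h_j(y)$ be the list consisting of $W_0(y)$ and those $W_l(y)$, $1\le l\le j$, for which $S(W_l(y))\ne S(W_{l-1}(y))$. Let $C_j(y)$ be the strategy's last answer when shown this list.

(iv) Form a walk $\gamma_y(0),\dots,\gamma_y(mM)$ whose consecutive profiles are equal or adjacent. The profile $\gamma_y(jM)$ is the first element of $C_j(y)$. Between positions $(j-1)M$ and $jM$, the walk follows a path in $C_{j-1}(y)$ that depends only on $C_{j-1}(y)$ and $C_j(y)$.

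(v) Let $g_j(y)$ be the distance from $y$ to $\{y'\in Y:h_j(y')\ne h_j(y)\}$, or $\infty$ if that set is empty. Put
$$G(y)=\min\Big\{mM,\ \min_{1\le j\le m}\Big((j-1)M+\frac{g_j(y)}{6\epsilon}\Big)\Big\}.$$

*Act*

(vi) Agent $i$ computes $y_i=[\mu_i]$ and $p_i=\lfloor G(y_i)\rfloor$, and plays coordinate $i$ of $\gamma_{y_i}(p_i)$. If $y_i\notin Y$, it plays a fixed action.

The algorithm is well defined. Since $\|y-x_j(y)\|\le r_j/2$, consecutive centers are within $5r_j/8\le r_j-r_{j+1}$ of each other. Thus each list is a legal play of Nature, the sets $C_j(y)$ are nested, and $C_j(y)\subseteq S(W_j(y))$. The list $h_j(y)$ determines all earlier lists, so it determines $\gamma_y$ up to position $jM$.

The walk leads to increasingly accurate profiles. Step (v) makes an agent stop early when a teammate with a nearby belief might be following a different walk.

## III. Optimal Loss

We first show that the zooming game governs a single decision (Propositions 1 and 2). We then pass to time-varying networks and evaluate the game. Assumption 1 is in force throughout. The letters $c$ and $K$ denote positive constants that may change from line to line.

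### A. Preliminaries: The Coordination Index

Let the objective be affine. An *optimal set* is a set of the form $\arg\max_au(a;x)$ with $x\in X$. In the *index game*, Nature shows optimal sets $O_1\supseteq O_2\supseteq\cdots$ one at a time. The team must answer $O_j$ with a nonempty connected set $C_j\subseteq O_j\cap C_{j-1}$, where $C_0=A$.

The *coordination index* $k$ is the largest number of rounds that the team can guarantee to answer, with $k=\infty$ if there is no largest number. Clearly $k\ge1$, and the team loses nothing by answering with whole components of the sets $O_j$. For $\delta\ge\epsilon$, put
$$\Lambda(\epsilon,\delta)=\min\{\epsilon^{-1/(k+1)},\ (\delta/\epsilon)^{1/k}\},$$
with $\Lambda=1$ when $k=\infty$. Expression (1) equals $\epsilon\Lambda(\epsilon,\epsilon+\nu T)$.

### B. Loss of a Single Decision

**Proposition 1.** *Fix beliefs with $\|\bar\mu-\mu\|\le\delta$ and $\|\mu_i-\mu\|\le\epsilon$ for all $i$. The profile $a$ produced by Algorithm 1 satisfies*
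$$\mathbb E_U\,\ell(a,\mu)\le1100\,d^{3/2}M^2\,q\epsilon .$$

*Proof.* Put $y=[\mu]$. Then $y$ and all $y_i$ belong to $Y$, and $\|y_i-y\|\le3\epsilon$.

*Step 1: the team plays a profile on the walk $\gamma_y$.* Each $g_j$ is identically infinite or $1$-Lipschitz. Indeed, at two points with the same list it is the distance to the same set. At two points with different lists, both values are at most the distance between the points. Hence $|G(y_i)-G(y)|\le1/2$, and the $p_i$ take at most two consecutive values.

If $(j-1)M<p_i\le jM$ with $j\ge1$, then $g_j(y_i)\ge6\epsilon$. So $h_j(y_i)=h_j(y)$ and $\gamma_{y_i}(p_i)=\gamma_y(p_i)$. The last equality also holds when $p_i=0$.

Thus all agents read their actions from at most two consecutive profiles of $\gamma_y$. These agree outside one coordinate $i^*$. Therefore $a=\gamma_y(p)$ with $p=p_{i^*}$. From position $jM$ onward the walk stays in $C_j(y)$, so for $0\le j\le m$,
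$$p\ge jM\ \Longrightarrow\ \ell(a,y)\le qr_j+r_j/2\le2qr_j.\tag{2}$$

*Step 2: early stopping requires a nearby cube face.* Call a level $l$ *critical* if $qr_l/2<\ell(b,y)\le5qr_l$ for some $b\in A$. Each $b$ makes at most two levels critical. So there are at most $2M$ critical levels, and they do not depend on $U$.

For $1\le l\le j\le m$, put $\omega_{l,j}=9M\epsilon(j-l+1)$. Note that $\omega_{l,j}\le4^{m-l}r_m=r_l$. We claim that
$$p<jM\ \Longrightarrow\ \begin{array}{l}y\text{ is within }\omega_{l,j}\text{ of a level-}l\text{ cube face}\\ \text{for some critical }l\in\{1,\dots,j\}.\end{array}\tag{3}$$

If $p<jM$, then $g_l(y_{i^*})<6M\epsilon(j-l+1)$ for some $l\le j$, and hence $g_l(y)<\omega_{l,j}$. Take the least $l\ge1$ satisfying the latter inequality. Choose $y'\in Y$ with $\|y'-y\|<\omega_{l,j}$ and $h_l(y')\ne h_l(y)$. Minimality of $l$, or constancy of $h_0$, gives $h_{l-1}(y')=h_{l-1}(y)$. Consequently $S(W_{l-1}(y'))=S(W_{l-1}(y))$.

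Since the level-$l$ lists differ, $y$ and $y'$ lie in different level-$l$ cubes. This gives the nearby face. Moreover, the list grows at level $l$ for some $z\in\{y,y'\}$, so there is a profile $b\in S(W_{l-1}(z))\setminus S(W_l(z))$. We have $\|x_l(z)-y\|\le3r_l/2$ and $\|x_{l-1}(z)-y\|\le3r_l$. Therefore
$$(q-3/2)r_l<\ell(b,y)\le(4q+3)r_l .$$
As $q\ge3$, level $l$ is critical. This proves (3).

*Step 3: summation.* The probability that $y$ is within $\omega$ of a level-$l$ face is at most $2d\omega/s_l=4d^{3/2}\omega/r_l$. By (2) and (3),
$$
\begin{aligned}
\mathbb E\,\ell(a,y)&\le2qr_m+\sum_{j=1}^m2qr_{j-1}\,\mathbb P(p<jM)\\
&\le2qr_m+72d^{3/2}Mq\epsilon\sum_{l\text{ critical}}\ \sum_{j\ge l}(j-l+1)\,4^{l-j+1}.
\end{aligned}
$$
The inner sum equals $64/9$. The result follows from $r_m<36M\epsilon$ and $\ell(a,\mu)\le\ell(a,y)+\epsilon$. ∎

For the converse, call $\sigma:X\to\prod_i\Delta(A_i)$ an *$\epsilon$-smooth rule* if
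$$\mathbf{TV}(\sigma_i(x),\sigma_i(x'))\le d\|x-x'\|/\epsilon\quad\text{for all }i,x,x',$$
where $\mathbf{TV}$ is total variation distance. Write $\ell(\sigma(x),x)$ for the expected loss when actions are drawn independently from the $\sigma_i(x)$.

**Proposition 2.** *Suppose the team does not win $Z(q,\epsilon,\delta)$. Then there are $x_1\in X$ and a finitely supported distribution $\pi$ on $\{x\in X:\|x-x_1\|\le\delta\}$ such that every $\epsilon$-smooth rule satisfies*
$$\mathbb E_{x\sim\pi}\,\ell(\sigma(x),x)\ge c\,q\epsilon,$$
*where $c$ depends only on $n,d,M$.*

*Proof.* A *position* is a pair $(W,C)$ with $C$ a component of $S(W)$. By induction on $|C|$, call the position *doomed* if it has a *witness*. A witness is a window $W'$ refining $W$ such that $C\not\subseteq S(W')$ and every position $(W',C')$ with $C'\subseteq C$ is doomed. By Lemma 2, there is a window $W_1$, with center $x_1$ and radius at most $\delta$, all of whose positions are doomed.

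Build a forest with these positions as roots. For each node $(W,C)$, choose a witness $W'$ and take the positions $(W',C')$ with $C'\subseteq C$ as its children. The sets at the nodes are nonempty, distinct, and pairwise nested or disjoint. So there are fewer than $2M$ nodes.

Put unit mass at $x_1$. For each node, with window $(x,r)$ and witness $(x',r')$, put unit mass at $x'$. Spread a further unit evenly over $\lceil2dMr/\epsilon\rceil+1$ equally spaced points running from $x$ to $x'$. These points have spacing at most $\epsilon/(2dM)$ and mass at least $\epsilon/(4dMr)$ each. The total mass is below $4M$, and it lies within $\delta$ of $x_1$. Let $\pi$ be its normalization.

Now fix a smooth rule. Call a profile $a$ *likely at $x$* if $\sigma_i(x)(a_i)\ge1/(2M)$ for every $i$. Such a profile has probability at least $(2M)^{-n}$. It suffices to find a point and a profile likely there whose loss, multiplied by the mass of the point, is at least $q\epsilon/(8dM)$.

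Let $\hat a(x)$ consist of a most probable action of each agent. If $\|z-z'\|\le\epsilon/(2dM)$, every profile that takes each coordinate from $\hat a(z)$ or $\hat a(z')$ is likely at $z$.

If $\hat a(x_1)\notin S(W_1)$, its loss at $x_1$ exceeds $q\epsilon$, and we are done. Otherwise start at the root containing $\hat a(x_1)$. Suppose we are at a node $(W,C)$ with $W=(x,r)$, $\hat a(x)\in C$ and witness $W'=(x',r')$. Move along the equally spaced points, changing one action at a time. This gives a walk from $\hat a(x)$ to $\hat a(x')$ in which every profile is likely at one of those points. There are three cases.

1. Some profile of the walk lies outside $S(W)$. Its loss at the corresponding point exceeds $qr-r\ge qr/2$, and we are done.
2. The walk stays in $S(W)$, but $\hat a(x')\notin S(W')$. Its loss at $x'$ exceeds $q\epsilon$, and we are done.
3. The walk stays in $S(W)$ and $\hat a(x')\in S(W')$. Then $\hat a(x')\in C$, so it belongs to a child. We continue from that child.

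The forest is finite, so case 1 or case 2 eventually occurs. ∎

### C. Loss over Time-Varying Networks

**Theorem 1.** *Let Assumptions 1–3 hold. For either loss,*
$$c\,\epsilon\,Q(\epsilon,\nu T/2)\ \le\ L(\epsilon,\nu,T)+\epsilon\ \le\ K\,\epsilon\,Q(\epsilon,\,8\epsilon+8n\nu T),$$
*where $c$ and $K$ depend only on $n,d,M$.*

*Proof.* For the upper bound, agent 1 draws $U$, and all agents forward $U$ and agent 1's time-stamped beliefs. By Remark 1, at each time $t>nT$ everyone can run Algorithm 1 with anchor $\mu_1(t-nT)$, radius $\delta=\epsilon+n\nu T$ and tolerance $q=2Q(\epsilon,8\delta)$. Proposition 1 gives the bound.

The lower bound is trivial if $Q(\epsilon,\nu T/2)\le6$. Otherwise apply Proposition 2 with $\delta=\nu T/2$ and $q=Q(\epsilon,\delta)/2$, obtaining $x_1$ and $\pi$. We construct a random scenario. The network is complete at multiples of $T$ and empty at other times.

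Divide time into blocks of length $2T$. For each block, draw $\xi\sim\pi$ and vectors $\zeta_1,\dots,\zeta_n$ uniform on $[-\epsilon/\sqrt d,\epsilon/\sqrt d]^d$, all independently. At step $s=1,\dots,2T$ of the block, put $\lambda_s=\min\{1,\,2s/T,\,2(2T-s)/T\}$ and
$$\mu(t)=x_1+\lambda_s(\xi-x_1),\qquad\mu_i(t)=\Pi_X\big(x_1+\lambda_s(\xi+\zeta_i-x_1)\big).$$
Here $\Pi_X$ is the projection onto $X$. It is nonexpansive, and $\lambda_s$ changes by at most $2/T$ per step, also between blocks. Thus Assumptions 2 and 3 hold.

Consider a step with $T/2\le s\le T$. Then $\mu(t)=\xi$, and no exchange has yet occurred in the block. Condition on all random bits of the algorithm and on the earlier blocks. Agent $i$'s action is then a function of $\xi+\zeta_i$. Shifting $\zeta_i$ by $v$ changes its law by at most $d\|v\|/(2\epsilon)$ in total variation. So the law of the actions given $\xi$ is an $\epsilon$-smooth rule, and the expected loss is at least $cq\epsilon$.

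These steps make up at least a quarter of each block. Losses are bounded, so the reverse Fatou lemma yields a fixed scenario whose upper average loss is at least $cq\epsilon/4$. ∎

The main result follows by evaluating $Q$ for affine objectives.

**Theorem 2.** *Let Assumptions 1–3 hold for an affine objective with index $k$, and let $\ell=\ell^{\rm opt}$. If some profile is optimal at every belief, then $L=0$. Otherwise there are constants $c,K>0$, depending only on $u$ and $X$, such that for all $\epsilon\in(0,1]$, $\nu\ge0$ and $T\ge1$,*
$$c\ \le\ \frac{L(\epsilon,\nu,T)}{\min\{\epsilon^{k/(k+1)},\ \epsilon(1+\nu T/\epsilon)^{1/k}\}}\ \le\ K .$$
*The denominator is read as $\epsilon$ when $k=\infty$.*

*Proof.* The first claim is immediate. Put $\Lambda^*=\Lambda(\epsilon,\epsilon+\nu T)$. Lemma 1 states that $Q$ and $\Lambda$ agree up to constant factors. Since $\Lambda(\epsilon,8\epsilon+8n\nu T)\le8n\Lambda^*$, Theorem 1 gives $L\le K\epsilon\Lambda^*$.

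Take $x_0$ and $v$ from Lemma 3, and let all agents hold the constant belief $x_0$. The constant reference beliefs $x_0\pm\epsilon v$ are both admissible and cannot be distinguished. Hence $L\ge c\epsilon$. If $\nu T\le2\epsilon$, then $\Lambda^*\le3$ and this suffices. Otherwise $\Lambda(\epsilon,\nu T/2)\ge\Lambda^*/3$, so Theorem 1 gives $L+\epsilon\ge c\epsilon\Lambda^*$. The bound $L\ge c\epsilon$ absorbs the additive $\epsilon$. ∎

Suppose $2\le k<\infty$ and $1\ll\nu T/\epsilon\ll\epsilon^{-k/(k+1)}$. The optimal loss is then of smaller order than both the waiting guarantee $\epsilon+\nu T$ and the rate $\epsilon^{k/(k+1)}$ for arbitrarily long delays. The algorithm achieves this by combining an old common belief with fresh private ones.

The Nash gap has no such hierarchy.

**Theorem 3.** *Let Assumption 1 hold. Suppose the agents share the shift $U$ and exchange no messages.*

*(a) Under Assumption 3, they can ensure $\mathbb E\,\ell^{\rm NE}(a(t),\mu(t))\le Kd^{3/2}M^3\epsilon$ at every time, where $K$ is an absolute constant.*

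*(b) Suppose $\|\mu_i(t)-\mu\|\le\epsilon(t)$ for a fixed $\mu\in X$ and a known sequence $\epsilon(t)\to0$ in $(0,1]$. Then they can ensure that, almost surely, $a(t)$ is a pure NE of the game with common payoff $u(\cdot;\mu)$ for all large $t$.*

*Proof.* We show that the team wins every zooming game for $\ell^{\rm NE}$ with $q=M+2$. Call $C$ *sealed* for $(x,r)$ if $u(b;x)<u(a;x)-r$ whenever $a\in C$ is adjacent to $b\notin C$. The set $A$ is sealed for every window. Payoff differences are $1$-Lipschitz, so a sealed set stays sealed under refinement.

Given the previous sealed answer $C$ and a new window $(x,r)$, let $a^*$ maximize $u(\cdot;x)$ over $C$. Answer with the set $C'$ of profiles reachable from $a^*$ by unilateral changes that each lower $u(\cdot;x)$ by at most $r$. This set is connected and sealed. It lies in $C$ because $C$ is sealed.

Every $a\in C'$ has $u(a;x)\ge u(a^*;x)-Mr$. A neighbor of $a$ inside $C$ is no better than $a^*$, and a neighbor outside $C$ is worse than $a$. Thus $\ell^{\rm NE}(a,x)\le Mr$, and the answer is legal.

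Run Algorithm 1 with this strategy, any fixed anchor, and $\delta=1$. Proposition 1 gives (a).

For (b), use $\epsilon(t)$ at time $t$ and keep $U$ fixed. The grids do not depend on $t$, and almost surely $\mu$ lies on no cube face at any level. Fix $j$. For large $t$ we have $m\ge j$, and $[\mu]$ is farther than $9Mj\epsilon(t)$ from all faces at levels up to $j$. By (2) and (3), $\ell^{\rm NE}(a(t),\mu)\le2qr_j+\epsilon(t)$. Hence the gap tends to zero. It takes finitely many values, so it is eventually zero. ∎

Part (b) concerns the actions themselves and uses no network. Unlike Theorem 1 of [1], it requires a shared seed and a known rate of state learning.

### D. Learning with Few Communication Rounds

We now replace Assumptions 2 and 3 by a statistical model. The point $\mu\in X$ is fixed and unknown. At each time $t\le H$, each agent observes $\mu$ plus an independent standard Gaussian vector. The network is complete at $B$ times scheduled in advance and is empty otherwise. Let $R(H,B)$ be the infimum, over schedules and algorithms, of
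$$\sup_{\mu\in X}\ \sum_{t\le H}\mathbb E\,\ell^{\rm opt}(a(t),\mu).$$

**Theorem 4.** *Let the objective be affine with index $k$, and suppose no profile is always optimal. For each fixed $B\ge0$ and all large $H$,*
$$cH^\rho\le R(H,B)\le KH^\rho\sqrt{\log H},\qquad\rho=\frac12+\frac1{2\big((k+2)(k+1)^B-1\big)},$$
*with $\rho=1/2$ when $k=\infty$. The constants depend only on $u,X,B$. The lower bound allows shared randomness, and the upper bound is attained by a deterministic algorithm.*

Without communication, the exponents are therefore $3/4,\ 2/3,\ 5/8,\dots$ and their limit $1/2$.

*Proof.* For finite $k$, define $e_b=2\rho\big(1-(k+1)^{1-b}/(k+2)\big)$ for $0\le b\le B+1$. This sequence is positive and strictly increasing. Direct substitution gives
$$e_{B+1}=1,\qquad(k+1)e_{b+1}-e_b=2k\rho,\qquad e_{b+1}\le(k+1)e_b.\tag{4}$$

*Upper bound.* Let $\mu_i(t)$ be the projection onto $X$ of agent $i$'s sample mean, and put $\epsilon_t=\min\{1,K\sqrt{(\log H)/t}\}$. For large enough $K$, with probability at least $1-1/H$ we have $\|\mu_i(t)-\mu\|\le\epsilon_t$ for all $i,t$. The complementary event contributes at most $1$ to the regret.

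At time $t$, run Algorithm 1 with accuracy $\epsilon_t$, tolerance $2Q(\epsilon_t,8\delta)$ and a fresh shared shift $U_t$. By Proposition 1 and Lemma 1, the expected loss is $O(\epsilon_t\Lambda(\epsilon_t,\delta))$. For $k=\infty$, a fixed anchor and $\delta=1$ give total regret $O(\sqrt{H\log H})$.

For finite $k$, communicate at the times $t_b=\lceil H^{e_b}\rceil$, $1\le b\le B$, and put $t_{B+1}=H$. Up to $t_1$, use a fixed anchor and $\delta=1$. This costs $O(t_1^{(k+2)/(2k+2)}\sqrt{\log H})$. For $t_b<t\le t_{b+1}$, use the anchor $\mu_1(t_b)$ and $\delta=\epsilon_{t_b}$. This costs
$$O\Big(\sum_{t\le t_{b+1}}\epsilon_t\,(t/t_b)^{1/(2k)}\Big)=O\Big(t_{b+1}^{(k+1)/(2k)}\,t_b^{-1/(2k)}\sqrt{\log H}\Big).$$
By the value of $e_1$ and by (4), every phase costs $O(H^\rho\sqrt{\log H})$.

It remains to remove the shared shifts. Given $U_t$, the expected loss at time $t$ lies in $[0,1]$ and is $(1+\sqrt{nH})$-Lipschitz in $\mu$. Apply Hoeffding's inequality to the sum over $t$, with a union bound over an $H^{-2}$-net of $X$. This yields fixed shifts whose regret at every $\mu$ exceeds the average by only $O(\sqrt{H\log H})$.

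*Lower bound.* Let $k<\infty$ and take any schedule $t_1\le\dots\le t_B$, with $t_0=0$ and $t_{B+1}=H$. Choose the least $b\ge0$ with $t_{b+1}\ge H^{e_{b+1}}$. Put $\tau=H^{e_{b+1}}$ and $\tau_0=H^{e_b}$, so that $t_b<\tau_0$. Let $\epsilon=\tau^{-1/2}$ and $\delta=\tau_0^{-1/2}$.

By (4), $\Lambda(\epsilon,\delta)=(\tau/\tau_0)^{1/(2k)}$, which tends to infinity with $H$. By Lemma 1, Proposition 2 applies with $q=c\Lambda(\epsilon,\delta)$. It supplies $x_1$ and $\pi$. Draw $\mu$ from $\pi$.

Let $\Sigma$ be the sum of the first $t_b$ signals of all agents, each centered at $x_1$. The likelihood ratio of these signals under $x$ relative to $x_1$ is
$$\exp\big(\langle x-x_1,\Sigma\rangle-nt_b\|x-x_1\|^2/2\big).$$
The event $\|\Sigma\|^2\le2dn\tau_0$ has probability at least $1/2$ under $x_1$. On this event the ratio is at least $\exp(-\sqrt{2dn}-n/2)$ throughout the support of $\pi$. At the cost of a constant factor, we may therefore treat these signals as independent of $\mu$.

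Condition on them and on all random bits. For $t_b<t\le\tau$, each action depends only on that agent's later signals. The laws of these signals under $x$ and $x'$ differ by at most $\sqrt\tau\|x-x'\|/2$ in total variation, so the actions follow an $\epsilon$-smooth rule. For large $H$ there are at least $\tau/2$ such times. By (4), the regret is at least $c\tau\epsilon\Lambda(\epsilon,\delta)=cH^\rho$.

For $k=\infty$, use the uniform prior on the points $x_0\pm H^{-1/2}v$ from Lemma 3. The same change of measure, applied to all $nH$ signals and centered at $x_0$, gives regret at least $c\sqrt H$. ∎

## IV. Examples

Consider the target assignment objective used in the simulations of [1]. There are at least $n$ targets, and
$$u(a;w)=\sum_{i=1}^nw_{i,a_i}\,\mathbf 1(a_j\ne a_i\text{ for all }j\ne i).$$
We let the expected values $w_{ij}$ range over $[1,2]$. The rescaling in Assumption 1 does not affect the index.

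*Agent-specific values give $k=1$.* Set $w_{11},w_{12},w_{21},w_{22}$ and $w_{ii}$, $i\ge3$, equal to $2$, and all other values equal to $1$. Exactly two profiles are optimal. They differ by a swap between agents 1 and 2, so they are not adjacent, and the team must answer with just one. Lowering $w_{11}$ or $w_{12}$ makes the other uniquely optimal. The minimax loss therefore has order $\min\{\sqrt\epsilon,\epsilon+\nu T\}$.

*Common values give $k=\infty$.* Suppose $w_{ij}=w_j$ and there are more than $n$ targets, as in [5]–[7]. The optimal profiles are the one-to-one assignments to $n$ best targets. From any of them, moving one agent at a time between equally valued targets reaches any other best set of targets. Thus every component of an optimal set meets every optimal set contained in that set, and the team can always answer. The minimax loss has order $\epsilon$ for all $\nu$ and $T$.

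**Proposition 3.** *For every integer $k\ge1$, there is an objective with two agents and $k+1$ states whose coordination index is $k$.*

*Proof.* Define graphs $F_k$ with vertex colors in $\{1,\dots,k+1\}$. The graph $F_0$ is empty. The graph $F_k$ is the disjoint union of a clique, with one vertex of each color $1,\dots,k$, and a cone. The cone consists of a copy of $F_{k-1}$ and an apex of color $k+1$ joined to all vertices of that copy.

Agent 1 chooses a vertex $v$ of $F_k$. Agent 2 chooses a set $e$ that is an edge or a single vertex. The states are the colors, and $X$ is the set of distributions over them. The payoff is $1$ if $v\in e$ and the state is the color of $v$, and is $0$ otherwise.

The optimal sets are the sets $\{(v,e):v\in e,\ \text{color}(v)\in J\}$ for nonempty color sets $J$. Their components correspond, through $(v,e)\mapsto v$, to the components of the subgraph induced by the colors in $J$. So the index game can be played on $F_k$, with Nature showing decreasing color sets.

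We show by induction that the team can guarantee exactly $k$ answers on $F_k$. This is clear for $k=0$. For $k\ge1$, let Nature first show all colors. If the team chooses the clique, Nature wins by showing $\{k+1\}$. If it chooses the cone, Nature continues with its strategy for $F_{k-1}$. The team answers at most $k$ rounds.

Conversely, if the first color set omits $k+1$, the team can stay in the clique forever. Otherwise it uses the cone, which remains connected while color $k+1$ is present. Once that color is removed, the strategy for $F_{k-1}$ supplies $k-1$ further answers. ∎

## V. Conclusion

We determined, up to constant factors, the optimality loss that belief disagreement and communication delay impose on a team with an affine objective. The objective enters the exponents through a single index, which records how its optimal profiles are connected by unilateral changes. The same index governs learning with a fixed number of scheduled communication rounds. For the Nash gap, a shared seed and a known accuracy $\epsilon$ give a loss of $O(\epsilon)$ without communication, for every Lipschitz objective. The logarithmic gap in Theorem 4 and efficient implementations for structured objectives remain open.

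## Appendix

We use Hoffman's bound [14]. For a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times the largest violation at that point. The constant depends only on the system.

**Lemma 1.** *For an affine objective and $\ell=\ell^{\rm opt}$, there are $c,K>0$ such that*
$$c\Lambda(\epsilon,\delta)\le Q(\epsilon,\delta)\le K\Lambda(\epsilon,\delta)$$
*for all $\epsilon\in(0,1]$ and $\delta\ge\epsilon$.*

*Proof.* Write $\Lambda=\Lambda(\epsilon,\delta)$, and note that $\Lambda\ge1$.

*Upper bound.* For nonempty $N\subseteq A$, let $P_N$ be the polytope of beliefs at which every profile in $N$ is optimal. There is a single $\kappa\ge1$ such that, for all $N$ and $x\in X$,
$$\operatorname{dist}(x,P_N)\le\kappa\max_{a\in N}\ell(a,x)\ \text{ if }P_N\ne\emptyset,\qquad\max_{a\in N}\ell(a,x)\ge\frac1\kappa\ \text{ if }P_N=\emptyset .$$
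The first inequality is Hoffman's bound. The second follows from compactness.

When $P_N\ne\emptyset$, let $\bar N$ be the set of profiles that are optimal throughout $P_N$. Each $\ell(b,\cdot)$ is affine and nonnegative on $P_N$. So $\bar N$ is the optimal set at any relative interior point of $P_N$. Shrinking $N$ can only shrink $\bar N$.

For a window $W=(x,r)$ with $r<1/\kappa$, take $N=\{a:\ell(a,x)\le r\}$. Then $P_N\ne\emptyset$, and we define $O(W)=\bar N$. The set $N$ decreases under refinement, and so does $O(W)$. Since $\operatorname{dist}(x,P_N)\le\kappa r$,
$$\ell(b,x')\le(\kappa+1)r\quad\text{for }b\in O(W)\text{ and }\|x'-x\|\le r.\tag{5}$$

Let $q=(\kappa+3)\Lambda$. Starting from $A$, the team repeats its previous answer whenever that is legal. Otherwise it submits $O(W)$ as the next move in the index game, and uses the answer of a strategy that guarantees $k$ rounds there, or $M$ rounds if $k=\infty$. Call this an *update*.

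Since $\ell\le1$, updates occur only at radii below $1/q\le\min\{1/\kappa,1/\Lambda\}$. So $O(W)$ is defined. By (5), the answer from an update at radius $r$ is legal, and it remains legal at all radii of at least $r/\Lambda$.

For finite $k$, update number $k+1$ would therefore occur at a radius strictly below $\min\{\delta,1/\Lambda\}\Lambda^{-k}\le\epsilon$, which is impossible. For $k=\infty$, each update strictly shrinks the answer, so fewer than $M$ updates occur. In both cases the team wins.

*Lower bound.* For $k=\infty$, use $Q\ge3$. Let $k<\infty$. For each optimal set, choose one belief at which it is the optimal set. Let $\beta\in(0,1]$ be the least positive loss of any profile at these beliefs. It exists because otherwise $A$ is the only optimal set and $k=\infty$.

Suppose the team wins $Z(q,\epsilon,\delta)$ and $\lambda:=3q/\beta\le\Lambda$. Put $r_j=\epsilon\lambda^{k+1-j}$ for $0\le j\le k+1$. Then $r_0\le1$, $r_1\le\delta$ and $r_{k+1}=\epsilon$. Given moves $O_1\supseteq\dots\supseteq O_{k+1}$ in the index game, with chosen beliefs $\xi_j$, define
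$$z_1=\xi_1,\qquad z_j=(1-r_{j-1}/2)\,z_{j-1}+(r_{j-1}/2)\,\xi_j\quad(j\ge2).$$
Since $\|z_j-z_{j-1}\|\le r_{j-1}/2\le r_{j-1}-r_j$, the windows $(z_j,r_j)$ form a legal play. The $j$th window depends only on $O_1,\dots,O_j$.

A profile $b\in O_j$ is optimal at each of $\xi_1,\dots,\xi_j$. The point $z_j$ is a convex combination of these beliefs, with weight at least $r_{j-1}/2$ on $\xi_j$. Thus every $a\notin O_j$ satisfies
$$\ell(a,z_j)\ge u(b;z_j)-u(a;z_j)\ge\beta r_{j-1}/2>qr_j .$$
Hence $S(z_j,r_j)\subseteq O_j$. The winning strategy then answers $k+1$ rounds of the index game, a contradiction. We conclude that $Q\ge\beta\Lambda/3$. ∎

### A. Technical Results

**Lemma 2.** *If the team does not win $Z(q,\epsilon,\delta)$, then some window of radius at most $\delta$ has only doomed positions, possibly because it has no positions.*

*Proof.* Suppose every such window has a position that is not doomed. The team answers the first window with such a position and maintains this property as follows. Let $(W,C)$ be the current position and $W'$ the next window.

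If $C\subseteq S(W')$, then $C$ is a component of $S(W')$. The position $(W',C)$ is not doomed, because a witness for it would also be a witness for $(W,C)$.

If $C\not\subseteq S(W')$, then some position $(W',C')$ with $C'\subseteq C$ is not doomed, because $W'$ is not a witness for $(W,C)$.

The team can therefore always answer, contrary to the hypothesis. ∎

**Lemma 3.** *Let the objective be affine, and suppose no profile is optimal at every belief. Then there are $x_0\in X$, a vector $v$ with $x_0\pm v\in X$ and $\|v\|\le1$, and $c>0$ such that*
$$\ell^{\rm opt}(a,x_0+\eta v)+\ell^{\rm opt}(a,x_0-\eta v)\ge c\eta$$
*for all $a\in A$ and $\eta\in[0,1]$.*

*Proof.* The function $V(x)=\max_au(a;x)$ is convex and piecewise affine. If it were affine, a profile optimal at a relative interior point of $X$ would be optimal everywhere. So the restriction of $V$ to some segment has a kink at an interior point $x_0$. Choose a short nonzero vector $v$ along that segment, and let $c>0$ be the jump in slope of $\eta\mapsto V(x_0+\eta v)$ at $0$. Since $u(a;\cdot)$ is affine, the sum of the two losses equals
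$$V(x_0+\eta v)+V(x_0-\eta v)-2u(a;x_0).$$
This is at least $V(x_0+\eta v)+V(x_0-\eta v)-2V(x_0)$, which is at least $c\eta$ by convexity. ∎
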